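\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,graphicx,booktabs,hyperref}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title[Finite Tweedie's formulae]{Finite Tweedie's formulae and the diffusions that admit them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tang, Touzi, Zhang and Zhou express the score of a diffusion as a limit of posterior means of backward increments, and evaluate the limit for several scalar models, mostly in terms of Bessel functions. We show that for each of their models the limit equals an exact finite difference. The resulting formulae contain no special functions. They extend to Bessel processes of every index, to Wishart processes of every size and, with an explicit correction, to Cox--Ingersoll--Ross (CIR) processes whose index varies in time. We then determine all smooth, non-exploding, time-homogeneous scalar diffusions that have such a formula for a statistic of polynomial growth. One past observation suffices exactly for the Gaussian class, and two are needed exactly for the Bessel class. For every $n\ge3$ there is a diffusion that needs exactly $n$, and for Jacobi diffusions no finite number suffices.
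\end{abstract}
\maketitle

\section{Introduction}

A diffusion generative model \cite{Song} corrupts data along a stochastic differential equation
\[
\dd X_t=b(t,X_t)\,\dd t+\sigma(t,X_t)\,\dd W_t,\qquad X_0\sim p_{\rm data},
\]
and generates samples by reversing time. The reversed drift involves the \emph{score} $\nabla\log p(t,x)$, where $p(t,\cdot)$ is the density of $X_t$. Under Gaussian noise, Tweedie's formula \cite{Efron,Robbins} makes the score an affine function of $\E(X_0\,|\,X_t=x)$, so it can be learned by least squares.

To go beyond Gaussian noise, Tang, Touzi, Zhang and Zhou \cite[Proposition 2.2]{TTZZ} use the identity
\begin{equation}\label{eq:limit}
a\,\nabla\log p+\nabla\cdot a-b=\lim_{\varepsilon\to0}\frac1\varepsilon\,\E(X_{t-\varepsilon}-X_t\,|\,X_t=x),\qquad a=\sigma\sigma^\top .
\end{equation}
They compute the limit from explicit transition densities. This covers geometric Brownian motion (GBM), squared Bessel (BESQ) and constant elasticity of variance (CEV) processes, CIR processes of constant index, and the Bessel process of dimension three. Their BESQ, CIR and CEV formulae contain a ratio of Bessel functions, and they report that the CIR objective was too costly and unstable for their financial experiment.

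\medskip
{\bf Contributions.} We determine when the limit in \eqref{eq:limit} can be removed. The simplest new instance is the BESQ process of dimension $\delta$, for which
\begin{equation}\label{eq:besq}
4x\,\nabla\log p(t,x)=\delta-4+\E(\Delta_tX\,|\,X_t=x),\qquad \Delta_tX:=\frac{4X_{t/2}-X_0-3X_t}{t}.
\end{equation}
Thus one extra draw, at time $t/2$, replaces the Bessel functions. We call \eqref{eq:besq} a formula of order two, because it uses two past observations.

Our main result, Theorem \ref{thm:main}, is a necessary and sufficient condition for a time-homogeneous scalar diffusion to have a formula of finite order. The condition can be checked from $b$ and $\sigma$. A single formula, at a single time, forces formulae at all times. With constant coefficients, the models of \cite{TTZZ} lie in the first two levels of an infinite hierarchy, and we identify these two levels completely.

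We also remove three restrictions in \cite{TTZZ}: the scalar state space (Theorem \ref{thm:wishart}), the constant CIR index (Theorem \ref{thm:index}), and the single Bessel dimension. Table \ref{tab} lists the formulae.

\begin{table}[h]
\caption{Tweedie's Formulae without Special Functions}\label{tab}
\centering\renewcommand{\arraystretch}{1.5}
\resizebox{\textwidth}{!}{\begin{tabular}{lll}
\toprule
Process & Range & Score $S=\nabla\log p(t,x)$, with $\E_x=\E(\,\cdot\,|\,X_t=x)$\\
\midrule
BESQ & $\delta>0$ & $4xS=\delta-4+\E_x\Delta_tX$\\
Wishart & $d\times d$, $\delta>d-1$ & $2(xS+Sx)=(\delta-2d-2)I_d+\E_x\Delta_tX$\\
CIR & any smooth index $\nu(t)>0$ & $4xS=2\nu(t)-2+\E_x(\Delta_{\tau(t)}Z-R_{\tau(t)})$\\
CEV & exponent $\gamma>1$ & $2xS=-2\gamma-1-(\gamma-1)\E_x\Delta_{\tau(t)}Z$\\
Bessel & $\nu>-1$ & $2xS=2\nu+\E_x\Delta_t(X^2)$\\
Rational Ornstein--Uhlenbeck & $n=2k+1$ & $\eta S=-\eta'-n\theta-\sum_{i=0}^n\ell_i'(t)\,\E_x\theta(X_{s_i})$\\
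\bottomrule
\end{tabular}}

\smallskip
{\footnotesize The quantities $Z,\tau,R,\eta,\theta,\ell_i$ are defined in Section \ref{sc3}.}
\end{table}

\medskip
{\bf Related Works.} The closest work is \cite{TTZZ}. When the transition density can be evaluated, its logarithmic gradient is a regression target for the score \cite{Vincent}. For Wishart processes this requires a Bessel function of matrix argument. Malliavin calculus gives score formulae for general equations in terms of the whole path and its variation processes \cite{MM,Sun}. Integration by parts formulae for scalar affine diffusions are given in \cite{KT}. Our question is when finitely many values of the path are enough.

Processes whose bridge means are affine in time are called harnesses \cite{MY}, and second order equations for bridge means are familiar from reciprocal processes \cite{RT}. The mean of a BESQ bridge is quadratic in time, as can be read from \cite{PY} or from \cite[Section 3.3]{TTZZ}. This fact is the source of \eqref{eq:besq}.

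Our proof leads to a linear relation among iterated commutators. Such \emph{ad-conditions} were introduced by Duistermaat and Gr\"unbaum \cite{DG} for the bispectral problem. They solved the nilpotent case and discovered the role of rational potentials, trivial monodromy and evenness. For potentials of quadratic growth see \cite{Reach,Oblomkov,GGM,CG,Gru}. The invariant spaces in Step 6 below follow the quasi-invariant method of \cite{BC}. We prove the algebraic facts in the form we need, and make no claim of novelty for them. What is new, to our knowledge, is their equivalence with Tweedie's formulae, the constraint imposed by the boundary, and the resulting score representations.

\medskip
{\bf Organization of the Paper.} Section \ref{sc2} states and proves the classification. Section \ref{sc3} derives explicit formulae, process by process. Section \ref{sc4} gives the corresponding training objective, and Section \ref{sc5} concludes. An analytic lemma is proved in the appendix.

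\section{Diffusion models and finite Tweedie's formulae}\label{sc2}

In this section $\dd X_t=b(X_t)\,\dd t+\sigma(X_t)\,\dd W_t$ on an open interval. We assume that $b$ and $\sigma>0$ are smooth and that $X$ never reaches the endpoints. Let $L$ be the generator and $a=\sigma^2$. In the Lamperti coordinate $y=\int^x\dd u/\sigma(u)$, the process becomes
\[
\dd Y_t=\beta(Y_t)\,\dd t+\dd W_t\quad\text{on an open interval }I .
\]
Choose $B$ with $B'=\beta$, and put
\[
m(\dd y)=e^{2B}\dd y,\qquad V=\tfrac12(\beta'+\beta^2),\qquad H=e^{B}Le^{-B}=\tfrac12\partial^2-V .
\]
The transition semigroup $P_t$ is self-adjoint on $L^2(m)$, and its generator is the Friedrichs extension of $L$, with domain $D(L)$. For $t>0$ it has a smooth positive kernel and maps $L^2(m)$ into $C^\infty(I)$; see \cite{Grig}. We write $\langle f,g\rangle=\int fg\,\dd m$.

\begin{definition}
A \emph{statistic} is a smooth, real, nonconstant function $\varphi$ with $|\varphi|\le C(1+|y|)^N$ for some $C,N$. The diffusion has a \emph{Tweedie's formula of order $n$} if there are a statistic $\varphi$, times $t=s_0>s_1>\dots>s_n\ge0$ and real constants $c,c_0,\dots,c_n$ such that, for every compactly supported $p_{\rm data}$ and almost every $x$,
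\begin{equation}\label{eq:def}
a\varphi'\,\nabla\log p(t,x)+(a\varphi')'-L\varphi=c+\sum_{i=0}^nc_i\,\E(\varphi(X_{s_i})\,|\,X_t=x).
\end{equation}
The least such $n$ is denoted by $n_*$.
\end{definition}

For $\varphi(x)=x$, the left sides of \eqref{eq:limit} and \eqref{eq:def} coincide. Multiply \eqref{eq:def} by $g(x)p(t,x)$ and integrate by parts. Since $p_{\rm data}$ may be any point mass, \eqref{eq:def} is equivalent to the coordinate-free identity
\begin{equation}\label{eq:weak}
P_t([L,\varphi]g)+cP_tg+\sum_{i=0}^nc_iP_{s_i}(\varphi P_{t-s_i}g)=0,\qquad g\in C_c^\infty(I).
\end{equation}
By Lemma \ref{lem}(a) below, each term converges absolutely and is continuous on $I$. In particular, the conditional expectations in \eqref{eq:def} are well defined.

A pole $z\in\CC$ of $V$ is \emph{apparent} if, with $\xi=y-z$ and some integer $l=l_z\ge1$,
\begin{equation}\label{eq:app}
2V=\frac{l(l+1)}{\xi^2}+\sum_{j\ge0}v_j\xi^j,\qquad v_1=v_3=\dots=v_{2l-1}=0 .
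\end{equation}
We use \cite[Proposition 3.3]{DG}: a pole of order at most two is apparent if and only if all solutions of $H\psi=\lambda\psi$ are single-valued around it, for all $\lambda\in\CC$.

\begin{theorem}\label{thm:main}
The diffusion has a Tweedie's formula of finite order if and only if $V$ is rational, $V=O(y^2)$ at infinity, and one of the following holds.
\begin{itemize}
\item[(L)] $I=\R$ and every pole of $V$ is apparent.
\item[(H)] Up to translation and reflection, $I=(0,\infty)$, $V$ is even, $y^2V$ is bounded near $0$, and every nonzero pole of $V$ is apparent.
\end{itemize}
In these cases, let $\mathcal Z$ be the set of nonreal poles of $V$.
\begin{enumerate}
\item Let $\varphi$ be a polynomial with
\begin{equation}\label{eq:phi}
\varphi'=\prod_{z\in\mathcal Z}(y-z)^{2l_z-1}\ \text{ in case (L)},\qquad \varphi'=y\prod_{z\in\mathcal Z}(y-z)^{2l_z-1}\ \text{ in case (H)}.
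\end{equation}
Then $\varphi'>0$ on $I$. There is an $n$ such that, for every choice of $t=s_0>\dots>s_n\ge0$, formula \eqref{eq:def} holds with suitable constants. It holds for all $p_{\rm data}$ under which the $\varphi(X_{s_i})$ are integrable.
\item We have $n_*\ge|\mathcal Z|+1$ in case (L), and $n_*\ge|\mathcal Z|+2$ in case (H).
\item We have $n_*=1$ if and only if $I=\R$ and $V$ is a polynomial of degree at most two. We have $n_*=2$ if and only if (H) holds with $2V=\omega^2y^2+k_0+k_1y^{-2}$ for some constants $\omega,k_0,k_1$.
\end{enumerate}
\end{theorem}

The first class in (3) contains Brownian motion, the Ornstein--Uhlenbeck process and GBM. The second contains the BESQ, CIR, CEV and Bessel processes of \cite{TTZZ} with constant coefficients. Proposition \ref{prop:all} shows that $n_*$ takes every positive integer value.

The theorem also excludes natural candidates. Jacobi diffusions with inaccessible endpoints, which are used for categorical data \cite{Avd}, have no finite formula because $I$ is bounded. Langevin diffusions with a polynomial drift of degree at least two have none because $V$ grows too fast.

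The proof uses the following facts, which are proved in Appendix \ref{app}. Let $\mathcal H_N=L^2((1+y^2)^Nm)$.

\begin{lemma}\label{lem}
\begin{itemize}
\item[(a)] For a Schwartz function $\chi$, the operator $\chi(L)$ is bounded on $\mathcal H_N$, with norm at most a continuous seminorm of $\chi$. The operators $P_s$, $0\le s\le t$, are uniformly bounded on $\mathcal H_N$.
\item[(b)] If $v$ is smooth, $v,Lv\in L^2(m)$, and $v$ is bounded near each finite endpoint of $I$, then $v\in D(L)$.
\item[(c)] Let $0$ be the left endpoint of $I$, and let $V$ be meromorphic at $0$ with at most a double pole. Then $\beta=\rho/y+O(1)$ with $\rho\ge\frac12$. If $f$ and $Lf$ are bounded near $0$, then
\begin{equation}\label{eq:flux}
f'(y)=2e^{-2B(y)}\int_0^yLf\,\dd m=O(y).
\end{equation}
If every $L^kf$, $k\ge0$, is bounded near $0$, and $f\sim Cy^j$ with $C\ne0$, then $j$ is even. Finally, $P_1g(0+)>0$ for every nonzero $g\ge0$ in $C_c^\infty(I)$.
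\end{itemize}
\end{lemma}

For a differential operator $A$, write $\ad A=LA-AL$. Call $A$ \emph{finite} if the operators $\ad^kA$ span a finite-dimensional space. As $\ad$ is a derivation, the finite operators form an algebra, and $e^{\ad}$ is an automorphism of it. Conjugation by $e^B$ fixes functions, so algebraic computations may be done with $H$ in place of $L$. For a function $\psi$,
\begin{equation}\label{eq:lead}
\ad^k\psi=\psi^{(k)}\partial^k+\text{terms of lower order}.
\end{equation}

\subsection{Necessity}
Assume \eqref{eq:weak}.

\smallskip
\emph{Step 1: one formula gives a commutator relation.} Pairing \eqref{eq:weak} with $f\in C_c^\infty(I)$ gives
\begin{equation}\label{eq:pair}
\langle\varphi P_tf,Lg\rangle=\langle\varphi LP_tf,g\rangle+c\langle P_tf,g\rangle+\sum_ic_i\langle\varphi P_{s_i}f,P_{t-s_i}g\rangle .
\end{equation}
By Lemma \ref{lem}(a), this shows that $L(\varphi P_tf)\in L^2(m)$. By (b), $\varphi P_tf\in D(L)$. Hence \eqref{eq:pair} extends to all $g\in D(L)$. By (a) and density, it then extends to all $f\in\mathcal H_N$.

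Fix $f,g\in C_c^\infty(I)$. By (a) and the Schwartz kernel theorem,
\[
T(\chi_1\otimes\chi_2)=\langle\varphi\,\chi_1(L)f,\chi_2(L)g\rangle
\]
defines a tempered distribution in $(\lambda,\lambda')\in\R^2$. Replacing $\varphi$ by $1$ gives a finite measure $T_0$ carried by the diagonal. Apply \eqref{eq:pair} to $\chi_1(L)f$ and $\chi_2(L)g$ with $\chi_1,\chi_2\in C_c^\infty(\R)$, and divide by $e^{t\lambda}$. We obtain
\[
F(\lambda-\lambda')\,T=-c\,T_0,\qquad F(\kappa)=\kappa+\sum_{i=0}^nc_ie^{-(t-s_i)\kappa}.
\]
Either $F$ is affine, or $F''$ is a nonzero combination of $n$ real exponentials. By Rolle's theorem, $F$ has at most $n+1$ real zeros, counted with multiplicity. Let $\Pi$ be the monic polynomial with these zeros. Since $F/\Pi$ is smooth and does not vanish on $\R$,
\[
\Pi(\lambda-\lambda')\,T=c'\,T_0,
\]
where the constant $c'$ does not depend on $f,g$.

For $r>0$ let $\Phi_r(s)=\langle\varphi P_sf,P_{r-s}g\rangle$. By (a), $\Phi_r$ is smooth on $[0,r]$, and $\Phi_r^{(k)}(0)=\langle f,(\ad^k\varphi)P_rg\rangle$. For $0<s<r$, test the last display against $e^{s\lambda}\otimes e^{(r-s)\lambda'}$, with each factor cut off on the positive axis. This gives
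\[
\Pi(\dd/\dd s)\,\Phi_r=c'\langle P_rf,g\rangle .
\]
Letting $s\to0$ and then $r\to0$ yields $\Pi(\ad)\varphi=c'$. Thus $\varphi$ is finite, and by \eqref{eq:lead},
\begin{equation}\label{eq:deg}
\varphi\text{ is a polynomial in $y$ of degree at most }n .
\end{equation}
The function $\langle f,(e^{s\ad}\varphi)P_1g\rangle$ solves the same equation as $\Phi_1$, with the same initial data. Comparing them at $s=1$ shows that
\begin{equation}\label{eq:inter}
P_1Ag=(e^{\ad}A)P_1g,\qquad g\in C_c^\infty(I),
\end{equation}
for $A=\varphi$. This relation also holds for $A=L$, and it is stable under sums and products. It therefore holds on the unital complex algebra $\mathcal A$ generated by $L$ and $\varphi$. All elements of $\mathcal A$ are finite, and $e^{\pm\ad}$ preserves $\mathcal A$.

\smallskip
\emph{Step 2: $V$ is rational.} Let $\mathcal S$ be the algebra of functions that belong to $\mathcal A$. By \eqref{eq:lead}, $\mathcal S\subset\CC[y]$. A direct computation gives
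\begin{equation}\label{eq:V}
[H,\varphi]^2-2\varphi'^2H-[H,\varphi'^2]=2\varphi'^2V-\tfrac12\varphi'\varphi'''-\tfrac34\varphi''^2 .
\end{equation}
For $\psi_1,\psi_2\in\mathcal S$ we have $\psi_1'\psi_2'=[[L,\psi_1],\psi_2]\in\mathcal S$. So the right side of \eqref{eq:V} lies in $\mathcal S$. Hence $V$ is rational, and $\varphi'$ vanishes at each pole of $V$.

Let $\mathcal K$ be the fraction field of $\mathcal S$. By L\"uroth's theorem, a field between $\CC$ and $\CC(y)$ that contains a nonconstant polynomial equals $\CC(u)$ for some polynomial $u$ \cite[Section 1.2]{Sch}. The quotient rule shows that $\mathcal K$ is closed under $(\psi_1,\psi_2)\mapsto\psi_1'\psi_2'$. Thus $u'^2\in\CC(u)\cap\CC[y]=\CC[u]$, and $\deg u$ divides $2\deg u-2$. Consequently
\begin{equation}\label{eq:K}
\mathcal K=\CC(y)\qquad\text{or}\qquad\mathcal K=\CC((y-y_0)^2).
\end{equation}
In the second case the real polynomial $\varphi$ is even about $y_0$, so $y_0$ is real. Then $V$ is even about $y_0$ by \eqref{eq:V}.

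\smallskip
\emph{Step 3: growth and order of poles.} Let $w$ be a formal Puiseux series, at a point of $\CC$ or at infinity, with $w'+w^2=2V$. The substitution $\partial\mapsto\partial+w$ fixes functions and turns $H$ into $L_w=\frac12\partial^2+w\partial$. Since $L_w1=0$, the series $L_w^k\psi$ is obtained by applying the $k$-fold commutator of $L_w$ with $\psi$ to the constant $1$. Therefore
\begin{equation}\label{eq:fin}
\dim\operatorname{span}\{L_w^k\psi:k\ge0\}<\infty\qquad\text{for }\psi\in\mathcal S .
\end{equation}

Suppose that $V$ has degree $r\ge3$ at infinity. Solving recursively gives a series $w\sim\sqrt{2V}$. Then $L_w^k\varphi$ has degree $\deg\varphi+k(r/2-1)$, which contradicts \eqref{eq:fin}.

Suppose next that $V$ has a pole of order $r\ge3$ at $z$, and put $\xi=y-z$. The \emph{valuation} of a series is its lowest exponent in $\xi$. Again there is a series $w\sim\sqrt{2V}$, and $L_w$ lowers every nonzero valuation by exactly $1+r/2$. By \eqref{eq:fin}, all valuations in $\mathcal S$, and hence in $\mathcal K$, are integer multiples of $1+r/2>2$. This contradicts \eqref{eq:K}.

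\smallskip
\emph{Step 4: endpoints.} Suppose that $I$ has a finite endpoint, which we take to be the left endpoint $0$. Fix a nonzero $g\ge0$ in $C_c^\infty(I)$. By \eqref{eq:inter}, $AP_1g=P_1(e^{-\ad}A)g$ is bounded for every $A\in\mathcal A$. So Lemma \ref{lem}(c) applies to $f=\psi P_1g$ for every nonzero $\psi\in\mathcal S$. It shows that $\psi$ has even valuation at $0$. By \eqref{eq:K}, $\mathcal K=\CC(y^2)$. Thus $V$ is even. The same argument excludes a second finite endpoint.

\smallskip
\emph{Step 5: the remaining poles are apparent.} Let $z$ be a pole that is not an endpoint of $I$. In the second case of \eqref{eq:K} we have $z\ne y_0$, because either $I=\R$ and $z$ is not real, or $y_0$ is the endpoint. So $\mathcal K$ has an element of valuation $1$ at $z$, and $\mathcal S$ has an element $\psi$ of odd valuation.

Let $\psi_+=\xi^\rho(1+\cdots)$ be the Frobenius solution of $H\psi_+=0$ with $\operatorname{Re}\rho\ge\frac12$, and take $w=\psi_+'/\psi_+$. Then
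\[
L_w\xi^j=\tfrac12j(j+2\rho-1)\xi^{j-2}+\cdots .
\]
Let $\mathcal D$ be the space of formal Laurent series that have the property in \eqref{eq:fin}. It is invariant under $L_w$ and contains $\mathcal S$. Its nonzero elements have valuations in
\[
J=\{0,2,4,\dots\}\cup\{1-2\rho,\,3-2\rho,\,\dots\},
\]
since otherwise $L_w$ would lower the valuation indefinitely. As $\psi\in\mathcal D$, we get $\rho=l+1$ for an integer $l\ge0$. The powers of $\psi$ have arbitrarily large valuations of both parities. Applying $L_w$ to them shows that every element of $J$ is a valuation in $\mathcal D$.

Fix $\lambda\in\CC$, and start from some $f\in\mathcal D$ of valuation $-2l-1$. If $(L_w-\lambda)f\ne0$, it has a valuation $j\in J$. Then $j+2\in J\setminus\{0,-2l-1\}$, so the leading term can be cancelled by adding to $f$ an element of $\mathcal D$ of valuation $j+2$. Iterating gives a formal solution of $L_wf=\lambda f$ of valuation $-2l-1$.

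Thus $\psi_+f$ is a Laurent series of valuation $-l$ annihilated by $H-\lambda$. It converges because the singularity is regular. Together with the Frobenius solution of exponent $l+1$, it spans all solutions. By the result quoted from \cite{DG}, the pole $z$ is apparent. \qed

\subsection{Sufficiency}
Assume that $V$ satisfies the conditions of the theorem, and let $\varphi$ be as in \eqref{eq:phi}. The set $\mathcal Z$, with its multiplicities, is invariant under conjugation, and also under $y\mapsto-y$ in case (H). So $\varphi$ may be taken real, $\varphi'>0$ on $I$, and $\varphi$ is even in case (H). The only possible real pole of $V$ is the endpoint $0$. Let $\mathcal W$ be the span of the operators $\ad^k\varphi$, computed with $H$.

\smallskip
\emph{Step 6: $\mathcal W$ is finite-dimensional.} For functions $q$ and $r$,
\begin{equation}\label{eq:rec}
[H,q]=q'\partial+\tfrac12q'',\qquad[H,r\partial]=2r'H+\tfrac12r''\partial+2r'V+rV' .
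\end{equation}
So every $A\in\mathcal W$ is a finite sum
\begin{equation}\label{eq:nf}
A=\sum_j(q_j+r_j\partial)H^j,
\end{equation}
where $q_j,r_j$ are rational with poles only in $\mathcal Z$. In case (H), the $q_j$ are even and the $r_j$ are odd. The induction uses that $2r'V+rV'$ is regular at $0$ when $r$ is odd and regular there.

For an operator with rational coefficients, define $\deg\sum_ja_j\partial^j=\max_j(j+\deg a_j)$. Degrees add under products, and $\deg[A,A']\le\deg A+\deg A'-2$. Since $\deg H=2$, every $A\in\mathcal W$ has $\deg A\le\deg\varphi$.

At $z\in\mathcal Z$, with $l=l_z$, consider
\[
Q_z=\operatorname{span}\{\xi^{-l},\xi^{-l+2},\dots,\xi^{l-2}\}+\xi^l\,\CC[[\xi]] .
\]
The operator $\partial^2-l(l+1)\xi^{-2}$ sends $\xi^j$ to $(j+l)(j-l-1)\xi^{j-2}$, so it preserves $Q_z$. So does multiplication by an even power series, or by a multiple of $\xi^{2l}$. By \eqref{eq:app} and \eqref{eq:phi}, both $H$ and $\varphi$ preserve $Q_z$, and hence so does every $A\in\mathcal W$.

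Put $\varpi=\prod_{z\in\mathcal Z}(y-z)^{l_z}$. Then $\varpi A\varpi$ preserves $\CC[[\xi]]$, so its coefficients are regular at each $z\in\mathcal Z$. Its degree is at most $K=\deg\varphi+2\deg\varpi$. By \eqref{eq:nf}, its leading coefficient has no pole at $0$ and is thus a polynomial. So its order is at most $K$. By \eqref{eq:nf} again, its coefficients have poles of order at most $K$ at $0$. Therefore $y^K\varpi A\varpi$ has polynomial coefficients and degree at most $2K$. Such operators form a finite-dimensional space.

\smallskip
\emph{Step 7: the eigenvalues of $\ad$ are real.} Write $2V=\omega^2y^2+O(y)$. The solution $e^B$ of $H\psi=0$ is positive on an unbounded interval, so $\omega^2\ge0$ by Sturm comparison. We take $\omega\ge0$.

Let $\hat A(y,p)$ be the homogeneous part of top degree of $A$, with $p$ in place of $\partial$. It is a polynomial in $p$ and a Laurent polynomial in $y$. The part of $\ad A$ of the same degree is $\mathsf D\hat A$, where $\mathsf D=p\,\partial_y+\omega^2y\,\partial_p$. Suppose that $\ad A=\kappa A$ with $A\neq0$, so that $\mathsf D\hat A=\kappa\hat A$.

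If $\omega=0$, the lowest power of $p$ shows that $\kappa=0$. If $\omega>0$, put $p_\pm=p\pm\omega y$, $\zeta=p_+/p_-$ and $j=\deg A$. Write $\hat A=p_-^jh(\zeta)$ with $h$ rational. Since $\mathsf Dp_\pm=\pm\omega p_\pm$, we get $2\omega\zeta h'=(\kappa+j\omega)h$. Thus, for an integer $i$,
\begin{equation}\label{eq:symb}
\hat A=C\,p_+^ip_-^{j-i},\qquad\kappa=(2i-j)\omega,\qquad0\le i\le j .
\end{equation}
The bounds on $i$ hold because $\hat A$ is a polynomial in $p$.

\smallskip
\emph{Step 8: the formula.} Conjugating back, \eqref{eq:nf} becomes $A=\sum_j(q_j+r_j(\partial+\beta))L^j$. Let $g\in C_c^\infty(I)$ and $A\in\mathcal W$. We claim that, uniformly in $s\le t$, the function $AP_sg$ is bounded in $L^2(m)$, and is bounded near $0$ in case (H).

Let $u=P_sL^jg$. Both $u$ and $Lu$ are bounded in the supremum norm and in every $\mathcal H_N$. The function $v=e^Bu$ satisfies $v''=2e^BLu+2Vv$. On $\R$ in case (L), and on $[1,\infty)$ in case (H), the functions $v$ and $v''$ are therefore bounded in every polynomially weighted $L^2(\dd y)$. By interpolation on unit intervals, so is $v'=e^B(\partial+\beta)u$. In case (H), Lemma \ref{lem}(c) shows that $u'$ and $r_j\beta$ are bounded on $(0,1]$, and that $m((0,1])<\infty$. The claim follows.

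Consequently $s\mapsto AP_sg$ is continuously differentiable in $L^2(m)$, with derivative $AP_sLg$. Moreover $LAP_sg=(\ad A)P_sg+AP_sLg\in L^2(m)$, so $AP_sg\in D(L)$ by Lemma \ref{lem}(b). Hence, for $f\in C_c^\infty(I)$,
\begin{equation}\label{eq:ode}
\frac{\dd}{\dd s}\langle P_sf,AP_{t-s}g\rangle=\langle P_sf,(\ad A)P_{t-s}g\rangle,\qquad0\le s\le t .
\end{equation}

By Steps 6 and 7, $\Pi(\ad)\varphi=0$ for a monic polynomial $\Pi$ with real roots. Let $n+1$ be its degree. By \eqref{eq:ode}, the function $\Phi(s)=\langle P_sf,\varphi P_{t-s}g\rangle$ solves $\Pi(\dd/\dd s)\Phi=0$. By Rolle's theorem, a nonzero solution of this equation has at most $n$ real zeros. So solutions are determined by their values at $s_0,\dots,s_n$, and there are constants $c_i$ with
\begin{equation}\label{eq:ci}
\Phi'(t)+\sum_{i=0}^nc_i\Phi(s_i)=0\qquad\text{whenever }\Pi(\dd/\dd s)\Phi=0 .
\end{equation}
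This is \eqref{eq:weak} with $c=0$, paired with $f$. Integrating \eqref{eq:weak} against $p_{\rm data}$ proves (1).

\smallskip
\emph{Step 9: the least order.} For any formula of order $n$, the statistic has degree at most $n$ by \eqref{eq:deg}. Its derivative vanishes on $\mathcal Z$ by Step 2, and at the endpoint by Step 4. This proves (2).

As $|\mathcal Z|$ is even, $n_*\le2$ forces $\mathcal Z=\emptyset$. This leaves the two families in (3). For the first, $\ad^2y=V'=\omega^2y+k$ for a constant $k$. So $\Phi''=\omega^2\Phi+k\langle P_tf,g\rangle$ for $\varphi=y$, and interpolation at two points gives a formula of order one. For the second, \eqref{eq:rec} gives $\ad^2y^2=4H+4\omega^2y^2+2k_0$. So $\Pi(\kappa)=\kappa(\kappa^2-4\omega^2)$ gives a formula of order two, which is optimal by (2). \qed

\section{Tweedie's Formulae}\label{sc3}

Sections \ref{sc31}--\ref{sc34} are independent of Theorem \ref{thm:main}, and their proofs use no transition density.

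\subsection{Squared Bessel and Wishart Processes}\label{sc31}
Let $W$ be a $d\times d$ matrix of independent Brownian motions, and let $\delta>d-1$. The Wishart process on positive semidefinite matrices solves
\[
\dd X_t=\delta I_d\,\dd t+\sqrt{X_t}\,\dd W_t+\dd W_t^\top\sqrt{X_t}.
\]
It exists and is unique in law \cite{Bru,CFMT}. For $d=1$ it is the BESQ process of index $\nu=\delta/2-1$. Gradients are taken for the trace inner product on symmetric matrices.

\begin{theorem}\label{thm:wishart}
Suppose that $\E\tr X_0<\infty$. On the cone of positive definite matrices, $X_t$ has a density $p(t,\cdot)\in W^{1,1}_{\rm loc}$. Almost everywhere on $\{p(t,\cdot)>0\}$, the score $S=\nabla\log p(t,x)$ is the unique solution of
\begin{equation}\label{eq:wishart}
2(xS+Sx)=(\delta-2d-2)I_d+\E(\Delta_tX\,|\,X_t=x).
\end{equation}
\end{theorem}

\begin{proof}
For positive definite $\Lambda$, put $G(s)=I_d+2(t-s)\Lambda$ and $\Psi=\Lambda G^{-1}$. By It\^o's formula,
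\[
M_s=(\det G(s))^{-\delta/2}e^{-\tr(\Psi(s)X_s)}
\]
is a bounded martingale, with $M_t=e^{-\tr(\Lambda X_t)}$ and $\dd\langle X,M\rangle=-2(X\Psi+\Psi X)M\,\dd s$. Let $\ell=\E M_t$ and $h(s)=\E(X_sM_s)$. Then
\[
h'=\delta\ell I_d-2(h\Psi+\Psi h),\qquad\text{that is,}\qquad(G^{-1}hG^{-1})'=\delta\ell\,G^{-2}.
\]
Since $((t-s)G^{-1})'=-G^{-2}$, we obtain $h(s)=G(s)h(t)G(s)-\delta\ell\,(t-s)G(s)$. This is quadratic in $s$, so $t\,h'(t)=3h(t)-4h(t/2)+h(0)$. Equivalently,
\begin{equation}\label{eq:ibp}
\E\big(\delta g(X_t)I_d+2X_t\nabla g(X_t)+2\nabla g(X_t)X_t\big)=-\E\big(g(X_t)\,\Delta_tX\big)
\end{equation}
for $g(x)=e^{-\tr(\Lambda x)}$. By analytic continuation, this holds for $\Lambda=I_d+i\Theta$ with $\Theta$ real symmetric. By Fourier inversion, it holds for all $g\in C_c^\infty$.

Let $\pi$ be the law of $X_t$. Since $\sum_k\nabla_{kj}x_{ik}=\frac{d+1}2\mathbf 1_{i=j}$, identity \eqref{eq:ibp} says that, as distributions,
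\[
2(x\,\nabla\pi+\nabla\pi\,x)=\big((\delta-2d-2)I_d+\E(\Delta_tX\,|\,X_t=x)\big)\pi .
\]
On the open cone, the map $S\mapsto xS+Sx$ has an inverse that is smooth in $x$. So $\nabla\pi$ is a Radon measure there, absolutely continuous with respect to $\pi$. Thus $\pi$ has a density of locally bounded variation. Its gradient is then absolutely continuous too, and \eqref{eq:wishart} follows.
\end{proof}

For $d=1$, the bridge mean computed in \cite[Section 3.3]{TTZZ} is
\[
\E(X_{t/2}\,|\,X_0=z,X_t=x)=\frac{x+z}4+\frac t2\Big(1+\nu+\frac{\sqrt{xz}}t\,\frac{I_{\nu+1}(\sqrt{xz}/t)}{I_\nu(\sqrt{xz}/t)}\Big),
\]
where $I_\nu$ is the modified Bessel function. Substituting it into \eqref{eq:besq} recovers their BESQ formula.

\subsection{CIR Processes}\label{sc32}
We first let the BESQ dimension depend on time:
\begin{equation}\label{eq:Z}
\dd Z_s=\delta(s)\,\dd s+2\sqrt{Z_s}\,\dd W_s .
\end{equation}

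\begin{theorem}\label{thm:index}
Let $\delta\in C^2[0,t]$ with $\delta_*=\min\delta>2$, and let $\E Z_0<\infty$. Put
\[
k(s)=\frac{s^2-(2s-t)_+^2}{2t},\qquad R_t=\int_0^tk(s)\delta''(s)\,\dd s+2\int_0^t\frac{k(s)\delta'(s)}{\sqrt{Z_s}}\,\dd W_s .
\]
Then $\E R_t^2<\infty$, the variable $Z_t$ has a density $p(t,\cdot)\in W^{1,1}_{\rm loc}(0,\infty)$, and almost everywhere on $\{p(t,\cdot)>0\}$,
\[
4x\,\nabla\log p(t,x)=\delta(t)-4+\E(\Delta_tZ-R_t\,|\,Z_t=x).
\]
\end{theorem}

\begin{proof}
For $\lambda>0$ let $\psi(s)=\lambda/(1+2\lambda(t-s))$, so that $\psi'=2\psi^2$. The process $M_s=\exp(-\psi(s)Z_s-\int_s^t\delta\psi)$ is a bounded martingale, with $\dd M=-2\psi M\sqrt Z\,\dd W$. It follows that $\E e^{-\lambda Z_t}\le(1+2\lambda t)^{-\delta_*/2}$, and likewise at earlier times. Integrating in $\lambda$ gives $\E Z_s^{-1}\le1/((\delta_*-2)s)$. Since $k(s)=O(s^2)$, we get $\E R_t^2<\infty$.

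Let $\ell=\E M_t$ and $h(s)=\E(Z_sM_s)$. Then
\[
h'=\delta\ell-4\psi h,\qquad h''=(\delta'-4\psi\delta)\ell+8\psi^2h,\qquad h'''=(\delta''-4\psi\delta')\ell .
\]
By Taylor's formula with integral remainder and the It\^o isometry,
\[
h'(t)-\frac{3h(t)-4h(t/2)+h(0)}t=\int_0^tk(s)h'''(s)\,\dd s=\E(R_tM_t).
\]
This is \eqref{eq:ibp} for $d=1$, with $\delta(t)$ in place of $\delta$ and $\Delta_tZ-R_t$ in place of $\Delta_tX$. We conclude as in Theorem \ref{thm:wishart}.
\end{proof}

Now let $\dd X_t=\alpha(t)(\mu(t)-X_t)\,\dd t+\sigma(t)\sqrt{X_t}\,\dd W_t$, with smooth coefficients, $\sigma>0$ and $\E X_0<\infty$. Assume that the index $\nu=2\alpha\mu/\sigma^2-1$ is positive. Put $A(t)=\int_0^t\alpha$ and $\tau(t)=\frac14\int_0^t\sigma^2e^A$. The process defined by $Z_{\tau(t)}=e^{A(t)}X_t$ solves \eqref{eq:Z} for a new Brownian motion, with $\delta(\tau(t))=2\nu(t)+2$. Define $t_*$ by $\tau(t_*)=\tau(t)/2$. Theorem \ref{thm:index} gives
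\begin{equation}\label{eq:cir}
4x\,\nabla\log p(t,x)=2\nu(t)-2+\E\Big(\frac{4e^{A(t_*)}X_{t_*}-X_0-3e^{A(t)}x}{\tau(t)}-R_{\tau(t)}\,\Big|\,X_t=x\Big).
\end{equation}
When $\nu$ is constant, as assumed in \cite{TTZZ}, the term $R$ vanishes.

\subsection{CEV Processes}
Let $\dd X_t=\mu(t)X_t\,\dd t+\sigma(t)X_t^\gamma\,\dd W_t$, with continuous coefficients, $\sigma>0$ and $\gamma>1$. Put $U(t)=\int_0^t\mu$ and $\tau(t)=(\gamma-1)^2\int_0^t\sigma^2e^{2(\gamma-1)U}$. By It\^o's formula, $Z_{\tau(t)}=(e^{-U(t)}X_t)^{2-2\gamma}$ defines a BESQ process of index $1/(2\gamma-2)$. If $\E Z_0<\infty$, a change of variables in \eqref{eq:besq} gives
\[
2x\,\nabla\log p(t,x)=-2\gamma-1-(\gamma-1)\,\E(\Delta_{\tau(t)}Z\,|\,X_t=x).
\]

\subsection{Bessel Processes}\label{sc34}
Let $X$ be a Bessel process of any index $\nu>-1$, with $\E X_0^2<\infty$. Applying \eqref{eq:besq} to $X^2$ gives
\[
\nabla\log p(t,x)=\frac\nu x+\frac1{2tx}\,\E(4X_{t/2}^2-X_0^2-3x^2\,|\,X_t=x).
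\]
For $\nu=\frac12$, integrating out $X_{t/2}$ yields $\frac1x-\frac xt+\frac1t\E(X_0\coth(xX_0/t)\,|\,X_t=x)$. This agrees with the transition density from $z$, which is proportional to $x\sinh(xz/t)e^{-x^2/2t}$. It corrects \cite[Section 3.6]{TTZZ}, where the factor $\coth$ also multiplies $-x/t$.

\subsection{Rational Ornstein--Uhlenbeck Processes}
For $k\ge0$, let $\eta$ be the even polynomial with $\eta(0)=1$ and $\eta''+2y\eta'=4k\eta$. It has degree $2k$ and positive even coefficients, so its zeros are nonreal. They are simple by the differential equation. Put $\theta=\int_0^y\eta$. Consider $\dd Y=\beta(Y)\,\dd t+\dd W$ with one of the drifts
\[
\beta_{2k+1}=-y-\frac{\eta'}\eta\ \text{ on }\R,\qquad\beta_{2k+2}=\beta_{2k+1}+\frac\eta\theta\ \text{ on }(0,\infty).
\]
Neither process reaches an endpoint, since the drifts are $-y+O(1/y)$ at infinity and $\beta_{2k+2}=1/y+O(y)$ at $0$. The potentials are of exceptional Hermite type \cite{GGM}, and commutator identities of the kind below appear in \cite{CG,Gru}.

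\begin{proposition}\label{prop:all}
For every $n\ge1$, the diffusion with drift $\beta_n$ has $n_*=n$. For $n=2k+1$ and any $t=s_0>\dots>s_n\ge0$,
\begin{equation}\label{eq:rou}
\eta\,\nabla\log p(t,y)=-\eta'-n\theta-\sum_{i=0}^n\ell_i'(t)\,\E(\theta(Y_{s_i})\,|\,Y_t=y),
\end{equation}
where $\ell_i(s)=\prod_{j\ne i}\sinh(s-s_j)/\sinh(s_i-s_j)$.
\end{proposition}

\begin{proof}
Integrating the equation for $\eta$ gives $\eta'+2y\eta=(4k+2)\theta$. For the drift $\beta_{2k+1}$ this says $L\theta=-(2k+1)\theta$. Hence the two potentials differ by a constant. They are even and have $\omega=1$.

At a zero $z$ of $\eta$ we have $\eta''(z)=-2z\eta'(z)$, so $\beta_{2k+1}=-1/\xi+b_1\xi+O(\xi^2)$. As in \cite[Proposition 6.1]{GV}, this gives $2V=2/\xi^2-b_1+O(\xi^2)$. Thus $V$ has exactly $2k$ poles, all apparent with $l_z=1$. Theorem \ref{thm:main}(2) gives $n_*\ge n$.

The statistic \eqref{eq:phi}, normalized by $\varphi(0)=0$, has degree $n$ and parity $(-1)^n$. So every nonzero element of $\mathcal W$ has a degree $j\le n$ with $j\equiv n\pmod2$. By \eqref{eq:symb}, the eigenvalues of $\ad$ on $\mathcal W$ lie in $\{n,n-2,\dots,-n\}$.

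We show that there are no Jordan blocks. Suppose that $(\ad-\kappa)A_1=A_0\ne0$ and $(\ad-\kappa)A_0=0$. Then $\deg A_1\ge\deg A_0$. Choose $A_1$ of least degree among all solutions with rational coefficients. If $\deg A_1>\deg A_0$, then $\mathsf D\hat A_1=\kappa\hat A_1$, and \eqref{eq:symb} gives $\hat A_1=C\hat A_0(p_+p_-)^r$ for an integer $r\ge1$. Subtracting a multiple of $A_0H^r$ lowers the degree of $A_1$, a contradiction. If the degrees are equal, then $\hat A_1/\hat A_0=h(\zeta)$ with $2\zeta h'=1$. This is impossible for rational $h$.

So Step 8 applies with $\Pi(\kappa)=\prod_{j=0}^n(\kappa-n+2j)$, and $n_*=n$. The functions $\ell_i$ are the Lagrange basis of $\operatorname{span}\{e^{(n-2j)s}:0\le j\le n\}$ at the points $s_i$. Thus $c_i=-\ell_i'(t)$ in \eqref{eq:ci}, and \eqref{eq:def} with $\varphi=\theta$ is \eqref{eq:rou}.
\end{proof}

For example, the process $\dd Y=-\big(Y+\frac{4Y}{1+2Y^2}\big)\dd t+\dd W$ has the statistic $y+\frac23y^3$ and needs exactly three past observations.

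\section{Denoising score matching}\label{sc4}

Each formula above identifies the score through a regression. For the BESQ and Wishart models, the true score minimizes
\[
\E\,\big|\,2X_t\,S(X_t)+2S(X_t)\,X_t-(\delta-2d-2)I_d-\Delta_tX\,\big|^2
\]
over functions $S$ with symmetric values, where $|\cdot|$ is the Frobenius norm. A training sample needs one data point and two transitions of the process, which can be simulated exactly \cite{AA}.

The target is square integrable throughout the range of Theorem \ref{thm:wishart}. Indeed, the martingale $N_s=X_s-X_0-\delta sI_d$ satisfies $\dd\,\E|N_s|^2=2(d+1)\E\tr X_s\,\dd s$, and $t(\Delta_tX+\delta I_d)=N_{t/2}-3(N_t-N_{t/2})$. Hence
\[
\E|\Delta_tX+\delta I_d|^2=(d+1)\Big(\frac{10\,\E\tr X_0}t+7\delta d\Big).
\]
As $t\to0$ this is $O(1/t)$, like the variance of the Gaussian target. For $d=1$, the target of \cite{TTZZ} is, up to normalization, the conditional expectation of ours given $(X_0,X_t)$. So the Bessel functions are removed at the price of a larger variance.

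\section{Conclusion}\label{sc5}

For all the models of \cite{TTZZ}, the score is an exact finite difference of posterior means. The same holds for Wishart processes, for Bessel processes of every index, and for an infinite hierarchy of scalar diffusions. Theorem \ref{thm:main} identifies all scalar diffusions with this property, under the assumptions of time homogeneity, inaccessible endpoints and a single statistic of polynomial growth. We have not classified multivariate diffusions, and we have not tested the objectives numerically.

\appendix
\section{Proof of Lemma \ref{lem}}\label{app}

(a) The operator $\cos(u\sqrt{-2L})$ is a contraction of $L^2(m)$ that enlarges supports by at most $|u|$. This finite speed of propagation follows from the Davies--Gaffney inequality; see \cite[Chapter 12]{Grig} and \cite{Sikora}. Cutting a function into pieces supported on intervals of length $1+|u|$ shows that the norm of this operator on $\mathcal H_N$ is at most $C(1+|u|)^N$. Write $\chi(-k^2/2)=\int h(u)\cos(uk)\,\dd u$, where the Schwartz function $h$ depends continuously on $\chi$. Then
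\[
\|\chi(L)\|_{\mathcal H_N\to\mathcal H_N}\le C\int|h(u)|(1+|u|)^N\dd u .
\]
For $P_s$, the function $h$ is the $\mathcal N(0,s)$ density, which gives the uniform bound.

(b) Let $\mathfrak s$ be the scale function, so $\mathfrak s'=e^{-2B}$. An endpoint is of limit circle type when $1$ and $\mathfrak s$ both lie in $L^2(m)$ near it. Such an endpoint is finite, because near it
\[
\Big(\int\dd y\Big)^2\le\int(1+\mathfrak s^2)\,\dd m\int\frac{\dd\mathfrak s}{1+\mathfrak s^2}<\infty .
\]
Also $\mathfrak s$ is unbounded there, since otherwise the endpoint would be accessible by Feller's test \cite[Section 5.5]{KS}. If $v,Lv\in L^2(m)$, the flux $e^{2B}v'=\dd v/\dd\mathfrak s$ has a limit at such an endpoint, because its derivative $2e^{2B}Lv$ is integrable.

By Weyl's theory \cite[Chapter 9]{Teschl}, requiring zero flux at the limit circle endpoints defines a self-adjoint realization of $L$. Elements of $D(L)$ have finite energy $\int|\dd v/\dd\mathfrak s|^2\dd\mathfrak s$, so they have zero flux. The two self-adjoint domains therefore coincide. A function that is bounded near such an endpoint also has zero flux, as $\mathfrak s$ is unbounded. This proves (b).

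(c) The function $e^B$ is a positive solution of $H\psi=0$. So the indicial roots at $0$ are real, say $\rho\ge\frac12$ and $1-\rho$. Suppose that $e^B$ is not a multiple of the Frobenius solution $y^\rho(1+O(y))$. Then it is comparable to $y^{1-\rho}$ if $\rho>\frac12$, and to $y^{1/2}|\log y|$ if $\rho=\frac12$. In both cases $\int_0^{y_1}e^{-2B(y)}m([y,y_1])\,\dd y<\infty$ for $y_1\in I$. By Feller's test $0$ would be accessible, which is excluded. Thus $\beta=\rho/y+O(1)$, and $\mathfrak s(0+)=-\infty$.

If $f$ and $Lf$ are bounded near $0$, the flux of $f$ tends to zero as in (b). This gives \eqref{eq:flux}, and shows that $f(0+)$ exists. For $j\ge0$, it also shows that $Lf=O(y^j)$ implies $f-f(0+)=O(y^{j+2})$, and that $Lf\sim Cy^j$ implies
\[
f-f(0+)\sim\frac{2C\,y^{j+2}}{(j+2)(j+1+2\rho)} .
\]
Now let every $L^kf$ be bounded near $0$. If all the limits $L^kf(0+)$ vanish, then $f=O(y^j)$ for every $j$. Otherwise $f\sim Cy^{2k}$ with $C\ne0$, where $k$ is the first index with $L^kf(0+)\ne0$. This proves the parity statement.

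Finally, choose $y_1\le\frac12$ in $I$ such that $Ly^2=1+2y\beta\ge1$ on $(0,y_1]$. From any $y<y_1$, the hitting time of $y_1$ has mean at most $\frac14$. So it is at most $\frac12$ with probability at least $\frac12$. By the strong Markov property, $P_1g(y)\ge\frac12\min_{1/2\le r\le1}P_rg(y_1)>0$. \qed

\end{document}
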